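# Large Scale Convex Learning without the Hessian Oracle

Claude

*Autonomous unpublished manuscript*

*We study learning with a convex Lipschitz loss on a compact convex set. Logarithmically many restarts of any approximate optimizer are shown to obey an error bound that involves only the shape of the expected risk and the gradient noise at individual points. The algorithm knows neither. Suppose further that the expected risk is strongly convex for an unknown matrix $H$, that the gradient has covariance $G$ at the optimum, and that the gradient noise is mean-square continuous there, with constant $K$ in the geometry of $H$. A variant then reaches error $(\frac12+\eta)\,\mathrm{tr}(GH^{-1})/N$ with $(1+\eta)N$ examples plus a burn-in. For fixed $\eta$, the burn-in is $K$ times a polylogarithm, whatever the dimension and the condition number. Finally, for worst-case ridge-penalized learning with any convex Lipschitz loss, the best error under joint budgets on examples and gradient evaluations is, up to logarithmic factors, the larger of the errors under each budget alone.*

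## 1 Introduction

Bottou and Bousquet (2011) compare learning algorithms by the test error they reach with limited examples and limited time. In their asymptotic analysis, second order stochastic gradient descent needs about $\nu/\varepsilon$ examples to reach excess error $\varepsilon$. Here $\nu=\mathrm{tr}(GH^{-1})$, where $G$ is the gradient covariance and $H$ is the Hessian. This count contains neither the dimension $d$ nor the condition number $\kappa$, but the algorithm receives $H$ from an oracle. Two questions follow.

- *How many examples is the oracle worth?* In the limit it is worth none, since averaged stochastic gradient has the same asymptotic error (Polyak and Juditsky, 1992). The issue is when the limit sets in. Finite sample guarantees for streaming methods (Frostig et al., 2015; Jain et al., 2018; Chen et al., 2026; Jiang and Pananjady, 2026) have thresholds that involve the conditioning of the problem. Some such dependence is to be expected when each example serves a bounded number of times, because even noiseless ill-conditioned quadratics require many gradients (Nemirovski and Yudin, 1983). Sharp guarantees for empirical risk minimization use additional structure to control the empirical Hessian (e.g., Ostrovskii and Bach, 2021). For general convex losses, empirical minimizers can overfit until the sample size reaches the dimension (Feldman, 2016).

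- *Do the two budgets interact?* Additional examples can reduce the running time of particular algorithms (Shalev-Shwartz and Srebro, 2008). Under cryptographic assumptions, they reduce the intrinsic complexity of certain nonconvex problems (Shalev-Shwartz et al., 2012). It is natural to ask whether convex learning has such a regime between the small-scale and large-scale cases.

This paper answers both questions for convex Lipschitz losses on compact convex sets, up to logarithmic factors. Section 2 describes a restart scheme and bounds its error without uniform convergence, smoothness, or knowledge of the geometry. Section 3 proves the bound. Under strong convexity and a continuity condition on the noise, it then recovers the constant of the oracle after a burn-in free of $d$ and $\kappa$. Section 4 shows that the scheme fails on a distribution only if every learner fails on a related perturbed problem. It also shows that the two budgets separate in worst-case ridge-penalized learning.

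## 2 Restarted Approximate Optimization

### 2.1 Setup

Let $W\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $R$. The loss $\ell(w,z)$ is bounded and convex in $w$. It has subgradients $g(w,z)$ with $\|g(w,z)\|\le L$. Examples are drawn independently from a distribution $P$. Losses, subgradients and algorithms are assumed measurable.

We write $E(w)=\mathbb E\,\ell(w,z)$ for the expected risk and $E_n$ for the empirical risk on $n$ examples. Let $w^*$ minimize $E$, and let
$$\Delta(w)=E(w)-E(w^*)\in[0,LR]$$
be the excess error. The vector $g(w)=\mathbb E\,g(w,z)$ is a subgradient of $E$. The gradient noise is $\xi(w,z)=g(w,z)-g(w)$, and $\xi_k(w)$ is its average over $k$ examples.

### 2.2 The Estimation Error of an Oracle

Imagine an oracle that reveals $E$ up to a linear term and lets us estimate this term from $N$ gradients taken at $w^*$. We would return
$$w^\circ_N\in\arg\min_{w\in W}\ E(w)+\langle\xi_N(w^*),w\rangle. \tag{1}$$
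When $E$ is quadratic and the constraint is inactive, this is the ideal Newton step $w^*-H^{-1}\xi_N(w^*)$.

The sensitivity of $E$ to a linear perturbation $\theta$ is measured by
$$\Psi(\theta)=\max_{u\in W}\ \langle\theta,w^*-u\rangle-\Delta(u)\ \ge 0. \tag{2}$$
For instance, $\Delta(w_N^\circ)\le\Psi(2\xi_N(w^*))$, as one sees by taking $u=w_N^\circ$. An actual algorithm also meets noise away from $w^*$. We allow that noise to grow with the excess error, and define
$$\Gamma_k(s)=\sup_{w\in W}\ \big[\,\mathbb E\,\Psi(s\,\xi_k(w))-\Delta(w)\,\big]\ \ge0. \tag{3}$$
This resembles the offset complexities of Liang et al. (2015). However, the supremum over $w$ stands outside the expectation. Only the law of the gradient at one point at a time matters.

### 2.3 The Restart Scheme

Fix a tolerance $0<\tau\le LR$, a starting point $c_0\in W$, and a number $\mu_0\ge\tau/(4R^2)$. Equality is the default choice. Set
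$$J=\Big\lceil\log_{3/2}\frac{21LR}{\tau}\Big\rceil,\qquad \mu_j=(9/4)^j\mu_0,\qquad \lambda_j=\tfrac32\,\mu_{j-1}. \tag{4}$$
For $j=1,\dots,J$, draw a fresh batch of $n$ examples and let $c_j\in W$ approximately minimize
$$E_n(w)+\lambda_j\|w-c_{j-1}\|^2. \tag{5}$$
Any optimizer may be used, provided that its expected suboptimality in (5), given the earlier stages, is at most $\rho$. The output is $\hat w=c_J$.

Geometrically increasing regularization was used by Allen-Zhu (2018b) and, with fresh batches, by Feldman et al. (2020). The latter analyze it by uniform stability, which yields the Euclidean rate $LR/\sqrt n$. Our contribution is the following guarantee.

**Theorem 1.** *In the setting of section 2.1, run the scheme with batches of size $n=Jk$, hence $J^2k$ examples in all. Then*
$$\mathbb E\,\Delta(\hat w)\ \le\ \tfrac12\,\Gamma_k(4J)+4J\rho+2\mu_0\|c_0-w^*\|^2+\tfrac{\tau}{2}. \tag{6}$$
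*With the default $\mu_0$, the last two terms sum to at most $\tau$.*

The first term is an estimation error and the second is an optimization error. Although the algorithm is Euclidean, the constants $L$ and $R$ enter only through the logarithm $J$.

## 3 Finite Sample Analysis

We first prove Theorem 1 and derive fast rates from it. We then remove the logarithms from the leading term and count gradient evaluations.

### 3.1 Bounding the Estimation and Optimization Errors

Call *solution* any random point $M\in W$ that depends on a batch of $n$ examples and on independent randomness. A solution may overfit badly. The proof shows that its mean $\mathbb EM$ does not, and that restarts transfer this property to a point we can compute. Averages of empirical minimizers were recently shown to outperform individual minimizers in robust classification (Montasser, 2026). Here the mean appears only in the analysis.

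#### *3.1.1 From the Mean Solution to a Single Solution*

Section 4.3 will need a known continuous convex penalty $\Omega$. In that case we add $\Omega$ to (5), define $w^*$ and $\Delta$ from $C=E+\Omega$, and output
$$\hat w=\arg\min_{w\in W}\ \Omega(w)+\mu_J\|w-c_J\|^2 .$$
When $\Omega=0$, this is the scheme of section 2.3. Write $C_n=E_n+\Omega$.

**Lemma 1.** *Suppose that $\gamma\ge0$ and that every solution $M$ satisfies*
$$\Big(1-\frac1{2J}\Big)\Delta(\mathbb EM)\ \le\ \mathbb E\,C_n(M)-C(w^*)+\gamma. \tag{7}$$
*Then $\mathbb E\,\Delta(\hat w)\le 2J\gamma+4J\rho+2\mu_0\|c_0-w^*\|^2+\tau/4$.*

*Proof.* We track the Moreau envelope
$$e_\mu(c)=\min_{u\in W}\ \Delta(u)+\mu\|u-c\|^2 .$$
Condition on the stages before $j$. Write $c=c_{j-1}$, $\lambda=\lambda_j$, $M=c_j$, and $\Phi(w)=C_n(w)+\lambda\|w-c\|^2$. For fixed $u\in W$, strong convexity at the midpoint of $M$ and $u$ gives
$$\min\Phi\le\tfrac12\Phi(M)+\tfrac12\Phi(u)-\tfrac\lambda4\|M-u\|^2 .$$
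Since $\mathbb E[\Phi(M)-\min\Phi]\le\rho$, it follows that
$$\mathbb E\,\Phi(M)+\tfrac\lambda2\,\mathbb E\|M-u\|^2\le C(u)+\lambda\|u-c\|^2+2\rho .$$
Let $b=\mathbb EM$ and $V=\mathbb E\|M-b\|^2$. The left side equals
$$\mathbb E\,C_n(M)+\tfrac{3\lambda}2V+\lambda\big(\|b-c\|^2+\tfrac12\|b-u\|^2\big),$$
and the expression in parentheses is at least $\frac13\|u-c\|^2$. Recall that $2\lambda/3=\mu_{j-1}$ and $3\lambda/2=\mu_j$. Minimizing over $u$ yields
$$\mathbb E\,C_n(M)-C(w^*)+\mu_jV\le e_{\mu_{j-1}}(c)+2\rho .$$
Taking $u=b$ in the envelope gives $\mathbb E\,e_{\mu_j}(M)\le\Delta(b)+\mu_jV$. Together with (7),
$$\Big(1-\frac1{2J}\Big)\,\mathbb E\,e_{\mu_j}(c_j)\le e_{\mu_{j-1}}(c_{j-1})+\gamma+2\rho .$$
We iterate and use $(1-\frac1{2J})^J\ge\frac12$ to obtain
$$\mathbb E\,e_{\mu_J}(c_J)\le2\mu_0\|c_0-w^*\|^2+2J(\gamma+2\rho).$$

Finally, the definition of $\hat w$ implies, for every $u\in W$,
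$$\Omega(\hat w)\le\Omega(u)+\mu_J\|u-c_J\|^2-\mu_J\|u-\hat w\|^2 .$$
Adding $E(\hat w)\le E(u)+L\|u-\hat w\|$ gives $\Delta(\hat w)\le e_{\mu_J}(c_J)+L^2/(4\mu_J)$. By (4), the last term is at most $\tau/441$. ∎

#### *3.1.2 The Mean Solution Does Not Overfit*

Let $\Omega=0$. Bounding the empirical risk by a tangent reduces the problem to linear noise, as in Carmon et al. (2023). To obtain fast rates, this noise must be absorbed by the growth of the risk. The difficulty is that the empirical risk need not share the growth of the expected risk. We resolve it by revealing the batch one block at a time.

**Lemma 2.** *If $\Omega=0$ and $n=Jk$, then (7) holds with $\gamma=\Gamma_k(4J)/(4J)+LR\,2^{-J}$.*

*Proof.* Put $\delta=1/(4J)$ and $\Gamma=\Gamma_k(1/\delta)$. Split the batch into $J$ blocks of size $k$, with empirical risks $E^{(j)}$ and average noises $\xi^{(j)}$.

Average $M$ over its internal randomness and over all permutations of the blocks. This preserves $\mathbb EM$ and, by convexity, does not increase $\mathbb E\,E_n(M)$. We may therefore assume that $M$ is a symmetric function of the blocks. Then
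$$A:=\mathbb E\,E_n(M)-E(w^*)=\mathbb E\,E^{(j)}(M)-E(w^*)\qquad\text{for every }j .$$

Let $b_j$ be the conditional expectation of $M$ given the first $j$ blocks, and let $D_j=\mathbb E\,\Delta(b_j)$. Thus $D_0=\Delta(\mathbb EM)$. Jensen's inequality gives $\mathbb E\,E^{(j)}(M)\ge\mathbb E\,E^{(j)}(b_j)$.

Condition on the first $j-1$ blocks, write $\mathbb E'$ for the conditional expectation, and set $w=b_{j-1}$. By convexity,
$$E^{(j)}(b_j)\ge E^{(j)}(w)+\langle g(w)+\xi^{(j)}(w),\,b_j-w\rangle .$$
Block $j$ is independent of the earlier blocks, so $\mathbb E'E^{(j)}(w)=E(w)$ and $\mathbb E'\xi^{(j)}(w)=0$. Also $\mathbb E'b_j=w$. Using (2) and then (3),
$$\begin{aligned}
\mathbb E'E^{(j)}(b_j)-E(w^*)&\ge\Delta(w)+\mathbb E'\langle\xi^{(j)}(w),\,b_j-w^*\rangle\\
&\ge\Delta(w)-\delta\,\mathbb E'\Psi(\xi^{(j)}(w)/\delta)-\delta\,\mathbb E'\Delta(b_j)\\
&\ge(1-\delta)\Delta(w)-\delta\Gamma-\delta\,\mathbb E'\Delta(b_j).
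\end{aligned}$$
Consequently,
$$(1-\delta)D_{j-1}\le\delta D_j+A+\delta\Gamma,\qquad j=1,\dots,J. \tag{8}$$

Set $x=(A+\delta\Gamma)/(1-2\delta)$ and $r=\delta/(1-\delta)\le\frac13$. Inequality (8) reads $D_{j-1}-x\le r(D_j-x)$. Any excess of $D_0$ over $x$ must therefore grow geometrically along the martingale. Since $D_J-D_0\le LR$,
$$D_0-x\le r^J(D_J-x)\le r^J(LR+D_0-x).$$
Hence $D_0-x\le LR/(3^J-1)\le LR\,2^{-J}$. Multiplying by $1-2\delta$ gives (7). ∎

Theorem 1 follows from Lemmas 1 and 2, because $2J\,LR\,2^{-J}\le4LR\,(2/3)^J\le\tau/4$.

#### *3.1.3 Fast Rates in an Unknown Geometry*

For a positive definite matrix $H$, write $\|v\|_H^2=v'Hv$.

**Corollary 1.** *Suppose that, for some $H$ and all $w\in W$,*
$$\Delta(w)\ge\tfrac12\|w-w^*\|_H^2,\qquad \mathbb E\|\xi(w,z)\|^2_{H^{-1}}\le\nu+K\Delta(w). \tag{9}$$
*If $k\ge8KJ^2$, the first term of (6) is at most $4J^2\nu/k$.*

*Proof.* We have $\Psi(\theta)\le\frac12\|\theta\|^2_{H^{-1}}$. Therefore
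$$\mathbb E\,\Psi(4J\xi_k(w))\le8J^2(\nu+K\Delta(w))/k\le8J^2\nu/k+\Delta(w).\qquad∎$$

The geometry need not be ellipsoidal. Suppose that $\Delta(w)\ge\|w-w^*\|_\sharp^q$ for some norm and some $q\ge2$. Suppose also that the dual norm of $\xi_k(w)$ has second moment at most $\sigma^2/k$ for every $w$. Then $\Psi(\theta)$ is at most the dual norm of $\theta$ raised to the power $q/(q-1)$, and Jensen's inequality gives
$$\Gamma_k(4J)\le(16J^2\sigma^2/k)^{\alpha},\qquad\alpha=\frac q{2(q-1)}\in\big(\tfrac12,1\big].$$
The same algorithm attains all these rates without being told the norm, $q$, or $\sigma$.

Empirical risk minimization does not satisfy Corollary 1. Let $W$ be the unit ball and let
$$\ell(w,z)=\sum_i a_iw_i^2+\sqrt{\nu/d}\,\langle s,w\rangle,$$
where $z=(a,s)$ is uniform on $\{0,1\}^d\times\{\pm1\}^d$. Condition (9) holds with $H=I$ and $K=2$. Take $n$ odd and $d\ge2^n$. With probability at least $1-1/e$, some $a_i$ vanishes on all $n$ examples. The empirical risk is then affine and nonconstant in $w_i$. Every minimizer lies on the sphere and has excess error $\frac12$.

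### 3.2 Recovering the Second Order Constant

Throughout this section we make two assumptions. They involve a positive definite matrix $H$ that the algorithm does not know.

- **Curvature.** The function $E(w)-\frac12\|w\|_H^2$ is convex on $W$. Individual losses need not be strongly convex.
- **Noise.** For a known $K\ge1$ and all $w\in W$, we have $\mathbb E\|\xi(w,z)-\xi(w^*,z)\|^2_{H^{-1}}\le K\Delta(w)$.

Let $G$ be the covariance of $g(w^*,z)$ and let $\nu=\mathrm{tr}(GH^{-1})$. When $E$ is quadratic, $H$ can be its Hessian. Both $\nu$ and $K$ are invariant under linear changes of parameters. For least squares, $K$ plays the role of the statistical condition number of Jain et al. (2018).

**Theorem 2.** *Under these assumptions, let $0<\eta\le1$ and $0<\varepsilon\le LR$. Let $N\ge(28/\eta)^4K$ be an integer. There is an algorithm, which does not use $H$, whose output satisfies*
$$\mathbb E\,\Delta(\hat w)\ \le\ \mathbb E\,\Delta(w_N^\circ)+\eta\max\{\nu/N,\varepsilon\},\qquad\text{where}\quad\mathbb E\,\Delta(w_N^\circ)\le\frac{\nu}{2N}.$$
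*With $J=\mathcal O(\log\frac{2LR}{\eta\varepsilon})$, it uses*
$$(1+\eta)N+\mathcal O(KJ^5/\eta^4)$$
*examples. It makes $(1+\eta)N+B\cdot\mathrm{poly}(J,1/\eta)$ evaluations of a loss and its subgradient, where one can take*

*(a) $B=Kd$ in general;*

*(b) $B=K+\sqrt{K\beta/\mu}$ if the losses are convex with $\beta$-Lipschitz gradients on $\mathbb R^d$ and a bound $H\succeq\mu I$ with $\mu>0$ is known.*

The algorithm estimates the gradient at an anchor point from a large batch. It then applies the restart scheme to losses recentered at the anchor. Such recentering comes from variance reduction and distributed optimization (Johnson and Zhang, 2013; Shamir et al., 2014; Frostig et al., 2015). Theorem 1 lets us solve each recentered problem with only $K$ times a polylogarithmic number of examples.

In the rest of this section, $|\theta|$ stands for $\|\theta\|_{H^{-1}}$.

**Lemma 3.** *Let $F_1$ and $F_2=F_1+\langle\theta,\cdot\rangle$ be continuous and satisfy the curvature assumption. Their excesses over their minima obey $\sqrt{\Delta_1(w)}\le\sqrt{\Delta_2(w)}+|\theta|/\sqrt2$ for all $w\in W$.*

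*Proof.* Let $v_1,v_2$ be the minimizers. Strong convexity gives $\|u-v_2\|_H\le\sqrt{2\Delta_2(u)}$ for all $u\in W$. Hence
$$\begin{aligned}
\Delta_1(w)&=\Delta_2(w)-\Delta_2(v_1)-\langle\theta,w-v_1\rangle\\
&\le\Delta_2(w)+|\theta|\sqrt{2\Delta_2(w)}+\big[\,|\theta|\sqrt{2\Delta_2(v_1)}-\Delta_2(v_1)\big].
\end{aligned}$$
The bracket is at most $|\theta|^2/2$. ∎

*Proof of Theorem 2.* Set $h=(\eta/28)^2$ and $\tau=h\varepsilon/2$. Define $J$ by (4) with $3L$ in place of $L$. Put $\mu=0$ in case (a), and let
$$k=\Big\lceil\frac{16KJ^2}{h^2}\Big\rceil,\quad\rho=\frac{\tau}{4J},\quad\mu_0=\max\Big\{\frac\tau{4R^2},\frac{h^2\mu}{16}\Big\},\quad N_s=\Big\lceil\max\Big\{h^{J-s}N,\frac K{h^2}\Big\}\Big\rceil .$$
Note that $N_J=N$. Start from any $w_0\in W$ and perform rounds $s=1,\dots,J$. In round $s$, take the anchor $a=w_{s-1}$ and average $g(a,z)$ over $N_s$ fresh examples to obtain $\bar g$. Then run the scheme of Theorem 1 from $c_0=a$, on further fresh examples, with the loss
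$$\tilde\ell(w,z)=\ell(w,z)-\langle g(a,z)-\bar g,\,w\rangle .$$
Call the result $w_s$. The output is $w_J$.

*One round.* Condition on $a$ and $\bar g$. The loss $\tilde\ell$ is convex, with subgradients bounded by $3L$. Its expected risk is $E+\langle\theta_s,\cdot\rangle$, where $\theta_s=\xi_{N_s}(a)$. Let $\tilde w$ be the minimizer of this risk and $\tilde\Delta$ its excess. The gradient noise is $\xi(w,z)-\xi(a,z)$. By the noise assumption and Lemma 3,
$$\mathbb E|\xi(w,z)-\xi(a,z)|^2\le2K\Delta(w)+2K\Delta(a)\le4K\tilde\Delta(w)+2K\big(|\theta_s|^2+\Delta(a)\big).$$
Since $k\ge32KJ^2$, Corollary 1 bounds the first term of (6) by $\frac{h^2}2(|\theta_s|^2+\Delta(a))$. Lemma 3 also gives
$$2\mu_0\|a-\tilde w\|^2\le\tfrac\tau2+\tfrac{h^2}4\tilde\Delta(a)\le\tfrac\tau2+\tfrac{h^2}2\big(|\theta_s|^2+\Delta(a)\big).$$
Now remove the conditioning. With $x_s=(\mathbb E\,\Delta(w_s))^{1/2}$ and $t_s=(\mathbb E|\theta_s|^2)^{1/2}$, Theorem 1 yields
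$$(\mathbb E\,\tilde\Delta(w_s))^{1/2}\le h(t_s+x_{s-1})+\sqrt{h\varepsilon}. \tag{10}$$

Let $\theta_s^\circ=\xi_{N_s}(w^*)$, computed on the same examples as $\theta_s$. Since $N_s\ge K/h^2$,
$$(\mathbb E|\theta_s-\theta_s^\circ|^2)^{1/2}\le hx_{s-1},\qquad t_s\le\sqrt{\nu/N_s}+hx_{s-1}. \tag{11}$$
Combining Lemma 3, (10) and (11), and using $h+1/\sqrt2\le1$,
$$x_s\le\sqrt{\nu/N_s}+2hx_{s-1}+\sqrt{h\varepsilon}.$$

*All rounds but the last.* Let $\bar\varepsilon=\max\{\nu/N,\varepsilon\}$, so that $\nu/N_s\le\bar\varepsilon\,h^{s-J}$. Since $x_0\le\sqrt{LR}$, the choice of $J$ gives $(2h)^{J-1}x_0\le\sqrt{h\varepsilon}$. Unrolling the recursion with $h\le1/16$,
$$x_{J-1}\le\sqrt{\bar\varepsilon/h}\,\sum_{i\ge0}(2\sqrt h)^i+3\sqrt{h\bar\varepsilon}\le3\sqrt{\bar\varepsilon/h}.$$

*The last round.* Let $\Delta^\circ$ be the excess of $E+\langle\theta_J^\circ,\cdot\rangle$. Its minimizer is $w_N^\circ$. By Lemma 3, (10) and (11),
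$$y:=(\mathbb E\,\Delta^\circ(w_J))^{1/2}\le h\sqrt{\nu/N}+2hx_{J-1}+\sqrt{h\varepsilon}\le8\sqrt{h\bar\varepsilon}.$$
Moreover,
$$E(w_J)-E(w_N^\circ)=\Delta^\circ(w_J)-\langle\theta_J^\circ,w_J-w_N^\circ\rangle\le\Delta^\circ(w_J)+|\theta_J^\circ|\sqrt{2\Delta^\circ(w_J)}.$$
By the Cauchy–Schwarz inequality, the expectation is at most
$$y^2+y\sqrt{2\bar\varepsilon}\le28\sqrt h\,\bar\varepsilon=\eta\bar\varepsilon .$$
Lemma 3 at the point $w_N^\circ$ gives $\Delta(w_N^\circ)\le|\theta_J^\circ|^2/2$, whose expectation is $\nu/(2N)$.

*Costs.* The anchors use $\sum_sN_s\le N/(1-h)+J(K/h^2+1)$ examples, with one gradient each. What remains is $J^2$ problems of the form (5), each on $Jk=\mathcal O(KJ^3/\eta^4)$ examples.

The center of gravity method minimizes a convex function with range $D$ to accuracy $\rho$ using $\mathcal O(d\log(D/\rho))$ values and subgradients (Nemirovski and Yudin, 1983). Here $\log(D/\rho)=\mathcal O(J)$, which gives (a).

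For an average of $m$ convex $\beta$-smooth functions plus a $\sigma$-strongly convex penalty, Allen-Zhu (2018a) reaches expected accuracy $\rho$ from an initial gap $D$ with $\mathcal O((m+\sqrt{m\beta/\sigma})\log(D/\rho))$ gradient and proximal steps. Here $m=Jk$, $\sigma\ge3h^2\mu/16$, and $D\le3LR$ when starting at the center of the ridge. This gives (b). ∎

**Table 1**: Cost of reaching excess error $\varepsilon$, when a gradient and a projection on $W$ take time $\mathcal O(d)$. The first two rows are the asymptotic bounds of Bottou and Bousquet (2011), with one example per iteration. The last row is Theorem 2(b) with constant $\eta$, under the assumptions of that theorem. The notation $\tilde{\mathcal O}$ hides powers of $\log(LR/\varepsilon)$.

| Algorithm | Given $H$ | Valid for | Examples | Time |
|---|---|---|---|---|
| SGD | no | $\varepsilon\to0$ | $\mathcal O(\nu\kappa^2/\varepsilon)$ | $\mathcal O(d\nu\kappa^2/\varepsilon)$ |
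| 2SGD | yes | $\varepsilon\to0$ | $\mathcal O(\nu/\varepsilon)$ | $\mathcal O(d^2\nu/\varepsilon)$ |
| Restarts | no | all $\varepsilon$ | $\mathcal O(\nu/\varepsilon)+\tilde{\mathcal O}(K)$ | $\mathcal O(d\nu/\varepsilon)+\tilde{\mathcal O}\big(dK+d\sqrt{K\beta/\mu}\big)$ |

Three consequences deserve mention.

- *Poor conditioning costs computation rather than examples.* The conditioning appears in a single additive term of the running time, and that term depends on $\varepsilon$ only through logarithms.
- *Most examples are used once.* When $N$ dominates the burn-in, only small batches are stored and revisited.
- *A burn-in of order $K$ cannot be avoided.* Let $W=[-1,1]$ and $K\ge2$. Let the loss be $\frac K4(w-v)^2$ with probability $2/K$ and zero otherwise, for an unknown sign $v$. Both assumptions hold with $H=1$ and $\nu=0$. With at most $K/4$ examples, the learner sees only zeros with probability at least $\frac12$. Its error, averaged over $v$, is at least $\frac14$.

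## 4 Optimality

We now compare the restart scheme with arbitrary learners. The assumptions are again those of section 2.1.

### 4.1 A Lower Bound for All Learners

The *optimism* of a linearly perturbed problem is the bias of its minimal training error,
$$O_n(P,\theta)=\min_W\,(E+\langle\theta,\cdot\rangle)-\mathbb E\min_W\,(E_n+\langle\theta,\cdot\rangle)\ \ge0 .$$
Such Jensen gaps describe online regret (Abernethy et al., 2009). Shalev-Shwartz et al. (2010) show by resampling that learnability forces the minimal training error to converge. We need a quantitative version at a fixed distribution.

Draw $Z_1,\dots,Z_n$ independently from $P$, and consider the random distributions
$$Q_j=\Big(1-\frac jn\Big)P+\frac1n\sum_{i\le j}\delta_{Z_i},\qquad0\le j\le n .$$
Each has mean $P$ and fluctuates no more than an empirical distribution on $n$ examples. Write $E_Q$ for the expected risk under $Q$, and let $\Lambda_n=4\ln n+5$.

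**Lemma 4.** *For all $n\ge2$, $P$ and $\theta$, there is a $j$ with the following property. Any learner that knows $\ell,P,\theta,j$ and receives $n$ examples from $Q_j$ has expected excess at least $O_n(P,\theta)/\Lambda_n$ for the objective $E_{Q_j}+\langle\theta,\cdot\rangle$. The expectation includes the draw of $Q_j$.*

*Proof.* Let $m_j=\mathbb E\min_W(E_{Q_j}+\langle\theta,\cdot\rangle)$, so that $O_n(P,\theta)=m_0-m_n$.

To sample from $Q_j$, pick $i$ uniformly in $\{1,\dots,n\}$. Return $Z_i$ if $i\le j$, and a fresh draw from $P$ otherwise. Let $I\subset\{1,\dots,j\}$ collect the indices at most $j$ that are picked in $n$ draws.

Condition on the picked indices, the examples, and the learner's randomness. The atoms $Z_i$ with $i\notin I$ still have law $P$. The conditional expected objective of the output is therefore its objective under
$$\Big(1-\frac{|I|}n\Big)P+\frac1n\sum_{i\in I}\delta_{Z_i}.$$
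Since $I$ is independent of the atoms, the expected excess is at least $r_j:=\mathbb E\,m_{|I|}-m_j$. Let $r=\max_jr_j$, and note that $r_0=0$.

Consider the Markov chain $X_t$ that starts at $n$ and moves from $j$ to $|I|$. Each index is picked with probability $1-(1-1/n)^n\le\frac34$. Hence $\mathbb EX_t\le n(3/4)^t$, and the chain is absorbed at $0$. Telescoping along the chain,
$$m_0-m_n=\sum_{t\ge0}\mathbb E\,r_{X_t}\le r\sum_{t\ge0}\min\{1,n(3/4)^t\}\le r\Lambda_n .\qquad∎$$

For example, the loss $u\mapsto E(u)+\langle\xi(w,z),u\rangle$ has optimism $\mathbb E\,\Psi(\xi_n(w))$ at $\theta=0$. The quantities in (3) therefore limit even a learner that knows the shape of the risk.

### 4.2 Optimality at Each Distribution

For $w\in W$, let $\theta_w=-(1-\frac1{4J})\,g(w)$. Convexity gives, for all $u\in W$,
$$E(u)+\langle\theta_w,u\rangle\ \ge\ E(w)+\langle\theta_w,w\rangle+\frac{\Delta(u)-\Delta(w)}{4J}. \tag{12}$$
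Thus the perturbation $\theta_w$ keeps every minimizer within the level set $\{u:\Delta(u)\le\Delta(w)\}$.

**Theorem 3.** *Run the restart scheme with batches of size $n\ge2$, the default $\mu_0$, and $\rho=\tau/(4J)$. Suppose that its error $e=\mathbb E\,\Delta(\hat w)$ exceeds $4\tau$. Then there are $w\in W$ and $j$ such that every learner given $n$ examples from $Q_j$, even one designed for $P$, has expected excess at least*
$$\frac{e+\Delta(w)}{4J\Lambda_n}$$
*for the objective $E_{Q_j}+\langle\theta_w,\cdot\rangle$.*

*Proof.* For any solution $M$ with mean $b$ and any fixed $\theta$,
$$\mathbb E\,E_n(M)+\langle\theta,b\rangle\ge\min_W\,(E+\langle\theta,\cdot\rangle)-O_n(P,\theta). \tag{13}$$
Take $\theta=\theta_b$ and apply (12) with $\Delta(u)\ge0$. We obtain
$$\mathbb E\,E_n(M)-E(w^*)\ge\Big(1-\frac1{4J}\Big)\Delta(b)-O_n(P,\theta_b).$$
So (7) holds with $\gamma=\sup_w\,[O_n(P,\theta_w)-\Delta(w)/(4J)]\ge0$. Lemma 1 gives $e\le2J\gamma+2\tau$, hence $\gamma>e/(4J)$. Some $w$ therefore satisfies $O_n(P,\theta_w)\ge(e+\Delta(w))/(4J)$, and Lemma 4 applies. ∎

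Earlier local minimax results for stochastic convex optimization are asymptotic (Duchi and Ruan, 2021), are attained in one dimension (Zhu et al., 2016), or assume a smooth strongly convex risk (Jiang and Pananjady, 2026). Theorem 3 has none of these restrictions. In exchange, it loses logarithms and uses a different neighborhood, made of the distributions $Q_j$ and the perturbations $\theta_w$.

### 4.3 The Two Budgets

Fix $W$ and $\ell$. A *ridge-penalized problem* consists of an unknown distribution $P$ and a known penalty $\Omega(w)=\lambda\|w\|^2+\langle\theta,w\rangle$, with arbitrary $\lambda\ge0$ and $\theta\in\mathbb R^d$. One unit of time buys the value and subgradient of one example at one point.

Let $\mathcal E(n,T)$ be the infimum, over randomized algorithms using $n$ examples and $T$ units of time, of the worst-case expected excess of $E+\Omega$. The small-scale limit is $\mathcal E(n,\infty)$ and the large-scale limit is $\mathcal E(\infty,T)$. Clearly $\mathcal E(n,T)$ is at least the larger of the two.

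**Theorem 4.** *For every loss as in section 2.1, all $n\ge2$ and $T\ge1$, and every $0<\tau\le LR$ with $J$ given by (4),*
$$\mathcal E(Jn,JT)\ \le\ 2J\Lambda_n\,\mathcal E(n,\infty)+4J\,\mathcal E(\infty,T)+\tau .$$

*Proof.* Let $M$ be a solution with mean $b$. Take $\theta=-g(b)$ in (13). The minimum on the right is then attained at $b$, so Lemma 4 gives
$$E(b)\le\mathbb E\,E_n(M)+O_n(P,\theta)\le\mathbb E\,E_n(M)+\Lambda_n\,\mathcal E(n,\infty).$$
Since also $\Omega(b)\le\mathbb E\,\Omega(M)$, condition (7) holds with $\gamma=\Lambda_n\,\mathcal E(n,\infty)$.

Each stage of the scheme is itself a ridge-penalized problem. Its distribution is the empirical distribution of the batch. Its penalty is $\Omega+\lambda_j\|\cdot-c_{j-1}\|^2$, up to a constant. Resampling the batch supplies unlimited examples from this distribution. Hence $T$ units of time achieve any accuracy $\rho>\mathcal E(\infty,T)$. The final step involves only $\Omega$ and uses no evaluation. Lemma 1 with the default $\mu_0$ concludes the proof. ∎

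In particular, suppose that the two limits decay like $n^{-a}$ and $T^{-b}$. Then $\mathcal E(n,T)$ equals $n^{-a}+T^{-b}$ up to logarithmic factors. A learner that is fast on abundant data can be converted into one that is nearly as fast on nearly the minimal amount of data.

## 5 Conclusion

For convex Lipschitz losses, restarts turn any approximate optimizer into a learner that adapts to the shape of the expected risk. Under the curvature and noise assumptions of section 3.2, the Hessian oracle can be replaced by $\tilde{\mathcal O}(K)$ additional examples. For worst-case ridge-penalized problems, the small-scale and large-scale limits determine the whole tradeoff up to logarithms.

Several questions remain. We do not know how many of the logarithms are necessary. Theorem 4 takes the worst case over penalties as well as distributions, and we have not settled the case where the penalty is fixed at zero. Finally, the scheme stores its batches, and the cost of doing without this memory is unknown.

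## References

J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2018a.

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*, 2018b.

L. Bottou and O. Bousquet. The tradeoffs of large scale learning. In *Optimization for Machine Learning*. MIT Press, 2011.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

Q. Chen, S. Ding, and C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.

J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49(1), 2021.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*, 2016.

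V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.

R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. In *COLT*, 2015.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. In *COLT*, 2018.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

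A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15(1), 2021.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4), 1992.

S. Shalev-Shwartz and N. Srebro. SVM optimization: Inverse dependence on training set size. In *ICML*, 2008.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. In *AISTATS*, 2012.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

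Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. In *NIPS*, 2016.
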